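\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{anysize,algorithm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Linear convergence of hinge loss diagonal descent via a sign argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable data, diagonal descent on the dual hinge loss converges linearly to the separating solution of minimal norm. This theorem is due to Apidopoulos, Poggio, Rosasco and Villa, whose proof passes through Hoffman's error bound, quadratic growth and a \L ojasiewicz inequality. We give a short, self-contained proof that uses none of the three. It rests on the fact that projection onto a box acts on each coordinate separately, so that the dual error can be replaced by a sparse vector with the same signs. We recover the rates for the iterates, the angle and the margin with their explicit constants, and obtain a better contraction factor, which depends only on the data and the step size.
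\end{abstract}

\section{Introduction}

When a data set can be separated by many hyperplanes, the training algorithm decides which one is returned. A natural target is the hyperplane of maximal margin \cite{CV}, and much work on iterative regularization asks how fast it is approached. The known margin rates are logarithmic for gradient descent on the logistic loss with constant step size \cite{Soudry}, and polynomial for homotopic subgradient descent \cite{MNW} and for accelerated mirror descent \cite{JST}. For a diagonal method on the dual of the hinge loss problem, Apidopoulos, Poggio, Rosasco and Villa obtained a linear rate \cite[Theorem 5.1]{APRV}.

This paper gives a simpler proof of their theorem. The difficulty is that the dual objective is in general not strongly convex and may have many minimizers. The usual remedy is to estimate the distance from an iterate to the set of minimizers. We avoid that estimate. We fix one minimizer $u_*$ and observe that the analysis of a step uses only two features of the error $u_{t+1}-u_*$: the signs of its coordinates, and its image under a fixed matrix $E$. Carath\'eodory's reduction gives a vector with the same image and no new signs, supported on linearly independent columns of $E$. The norm of this vector is controlled by its image, and separability bounds the image by the objective gap. The familiar computation for strongly convex functions then goes through.

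Sections \ref{sec:background} and \ref{sec:algorithm} describe the problem and the algorithm. Section \ref{sec:main} states the theorem and compares the proof with earlier ones, and Section \ref{sec:conclusion} concludes. The complete proof is in Appendix \ref{sec:appendix}. It relies on no cited result.

\subsection{Notation}

Norms and inner products of vectors are Euclidean, and $\nor{\cdot}_{op}$ and $\nor{\cdot}_F$ are the operator and Frobenius norms. The coordinates of a vector $u$ are written $u^i$, its support is $\{i:u^i\neq0\}$, and inequalities between vectors hold coordinatewise. We write $\one$ for the vector of ones and $\proj_U$ for the projection onto a closed convex set $U$.

\section{Background: the minimal norm separating solution and its dual}\label{sec:background}

Let $(x_i,y_i)\in\R^d\times\{-1,1\}$, $i=1,\dots,n$, be the data. Let $X$ and $Z$ be the $n\times d$ matrices with rows $x_i$ and $y_ix_i$, respectively. The margin of $w\in\R^d$ is $M(w)=\min_i y_i\scal{w}{x_i}$. The following hypothesis is in force throughout.

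\begin{assumption}[Linear separability]\label{ass:sep}
The margin $M(w)$ is positive for some $w\in\R^d$.
\end{assumption}

The closed convex set $\{w:Zw\geq\one\}$ is then nonempty. We call its point of minimal norm $w_*$, and put $r=\nor{w_*}>0$. The dual problem is
\begin{equation}\label{eq:dual}
\min_{u\leq0}F(u),\qquad F(u)=\tfrac12\nor{Z^\top u}^2+\scal{\one}{u}.
\end{equation}
Lemma \ref{lem:gap} shows in passing that it has a solution. We shall use the matrices
\[
Q=ZZ^\top\in\R^{n\times n},\qquad E=\begin{bmatrix}Z^\top\\ \one^\top\end{bmatrix}\in\R^{(d+1)\times n}.
\]
Since $\nabla F(u)=Qu+\one$, the directional derivative
\begin{equation}\label{eq:image}
\scal{\nabla F(u)}{h}=\scal{Z^\top u}{Z^\top h}+\scal{\one}{h}
\end{equation}
depends on $h$ only through $Eh$.

\section{Diagonal descent on the dual hinge loss}\label{sec:algorithm}

The dual of the hinge loss problem with Tikhonov parameter $\lambda$ is the minimization of $F$ over $[-1/\lambda,0]^n$. The method of \cite[Algorithm 1]{APRV} takes one projected gradient step for each value of a vanishing sequence of parameters. In vector form it reads as follows.

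\begin{algorithm}[H]
\caption{Dual diagonal descent \cite{APRV}}\label{algo}
Take positive numbers $\lambda_t$ decreasing to zero, and set $U_t=[-1/\lambda_t,0]^n$. Choose $u_0\in U_0$ and $0<\gamma\leq\nor{XX^\top}_{op}^{-1}$. For $t\geq0$, put
\[
u_{t+1}=\proj_{U_t}\big(u_t-\gamma\nabla F(u_t)\big),\qquad w_t=-Z^\top u_t .
\]
\end{algorithm}

The boxes $U_t$ increase, so $u_t\in U_t$ for all $t$. Moreover $\nor{Q}_{op}=\nor{XX^\top}_{op}$, so the eigenvalues of $\gamma Q$ lie in $[0,1]$.

\section{Main result and convergence analysis}\label{sec:main}

We first introduce the constants. For $I\subset\{1,\dots,n\}$, let $E_I$ consist of the columns of $E$ indexed by $I$. Our proof produces the rate constant
\begin{equation}\label{eq:nu}
\nu=\frac{\sigma^2}{4(1+r^2)},\qquad
\sigma=\min\{\sigma_{\min}(E_I): I\neq\emptyset,\ E_I\text{ has linearly independent columns}\},
\end{equation}
where $\sigma_{\min}$ is the smallest singular value. As a minimum of finitely many positive numbers, $\sigma$ is positive. The rate constant of \cite{APRV} depends also on $u_0$ and on a solution $u_*$ of \eqref{eq:dual}. It is
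\begin{equation}\label{eq:mu}
\mu=\frac{1}{8\tau^2\Big(\big(3\sqrt B+\sqrt2\,\nor{X}_{op}(\nor{u_0}+2\nor{u_*})\big)^2+2\Big)} .
\end{equation}
There $B$ measures the initial dual gap, while here it may be any nonnegative number. With $A=[\Id,\,-\Id]^\top\in\R^{2n\times n}$, the number $\tau$ is the supremum of $\nor{(a,v)}$ over the pairs $(a,v)\in\R^{2n}\times\R^{d+1}$ such that $a\geq0$, $\nor{A^\top a+E^\top v}=1$, and the rows of $A$ and $E$ indexed by the supports of $a$ and $v$ form a linearly independent family. It is finite because there are finitely many such families.

The following is \cite[Theorem 5.1]{APRV}, together with the sharper bound in terms of $\nu$. Note that $(1+\gamma\mu)^{-1}=1-\frac{\gamma\mu}{1+\gamma\mu}$.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:sep}, the iterates $w_t$ of Algorithm \ref{algo} converge to $w_*$. Suppose further that $u_*$ solves \eqref{eq:dual} and $\lambda_0\leq\nor{u_*}^{-1}$, and set
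\[
C=\sqrt{\nor{Z^\top u_0}^2-\nor{Z^\top u_*}^2+2\scal{\one}{u_0-u_*}} .
\]
Then $\nu\geq4\mu$ and, for every $t\geq0$,
\begin{equation}\label{eq:rate}
\nor{w_t-w_*}\leq C(1+\gamma\nu)^{-t/2}\leq C(1+\gamma\mu)^{-t/2}.
\end{equation}
Moreover, for all sufficiently large $t$,
\begin{align}
1-\frac{\scal{w_t}{w_*}}{\nor{w_t}\nor{w_*}}&\leq\frac{C^2}{\nor{w_*}^2}(1+\gamma\mu)^{-t},\label{eq:angle}\\
M\Big(\frac{w_*}{\nor{w_*}}\Big)-M\Big(\frac{w_t}{\nor{w_t}}\Big)&\leq\frac{2C\nor{X}_F}{\nor{w_*}^2}(1+\gamma\mu)^{-t/2}.\label{eq:margin}
\end{align}
\end{theorem}

\begin{rem}[The constant $C$]
The statement in \cite{APRV} prints $X^\top$ in place of $Z^\top$ in $C$. This is a misprint: the proof there gives $C^2=2(F(u_0)-F(u_*))$, which is the value above. With $X^\top$ the radicand can be negative. It equals $-2$ for $x_1=y_1=1$, $x_2=y_2=-1$, $\lambda_0=1$, $u_0=-\one$ and $u_*=-\one/2$.
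\end{rem}

\begin{rem}[The rate]
Unlike $\mu$, the constant $\nu$ is independent of $u_0$ and $u_*$ and is invariant under rotations of the inputs. The gain can be arbitrarily large. For the single point $y_1x_1=(1,\varepsilon)$ with $\varepsilon>0$ we have $\nu=(1+\varepsilon^2)/4$, while $\tau\geq1/\varepsilon$ and so $\mu\leq\varepsilon^2/16$.
\end{rem}

\begin{rem}[Arbitrary $\lambda_0$]
By Lemma \ref{lem:gap}, every dual solution lies in $[-r^2,0]^n$. Whatever the value of $\lambda_0$, Proposition \ref{prop:step} therefore contracts the dual gap by the factor $(1+\gamma\nu)^{-1}$ at each step with $\lambda_t\leq r^{-2}$.
\end{rem}

\subsection{Comparison to other proofs of linear convergence}

The standard approach to objectives such as $F$ is through error bounds. It goes back to Luo and Tseng \cite{LT}, and Wang and Lin \cite{WL} used it to obtain global rates for support vector machines. The shortest versions we know have four steps:
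\begin{enumerate}
\item describe the set of minimizers by linear equations and inequalities;
\item bound the distance to this set by Hoffman's theorem \cite{Hoffman};
\item bound the resulting residual by the objective gap, on a bounded set or a sublevel set, to get quadratic growth;
\item deduce a contraction from quadratic growth.
\end{enumerate}
See Beck and Shtern \cite[Lemmas 2.2--2.5]{BS}, Necoara, Nesterov and Glineur \cite{NNG}, and the recent treatment of coordinate descent by Gladin and Ibodova \cite[Appendices A and B.2]{GI}. The proof in \cite{APRV} adapts \cite{BS}. Since the boxes $U_t$ grow without bound, it also confines the iterates to a ball, and it carries out step 4 through the equivalence of quadratic growth with the \L ojasiewicz inequality \cite{BNPS}.

In our proof, steps 1 and 2 are replaced by the few lines of Lemma \ref{lem:cara}. Carath\'eodory's reduction is also one ingredient of the usual proof of Hoffman's theorem, where it is applied to the Lagrange multipliers of a projection onto the solution set. We apply it to $u_{t+1}-u_*$ itself, so neither that projection nor its multipliers are needed. If $h$ is the reduced vector, the point $u_{t+1}-h$ need not even be feasible. Step 3 is replaced by the inequality \eqref{eq:novikoff}, which holds on the whole orthant and makes localization unnecessary. What remains is the standard one-step computation, close to that of \cite[Appendix A]{GI}, with $h$ in place of the error.

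The ingredients are classical, and our contribution is their combination. Inequality \eqref{eq:novikoff} is the one behind Novikoff's perceptron bound \cite{Novikoff}. Norm bounds from Carath\'eodory's theorem appear, for instance, in \cite{Berthier}. Rockafellar's sign-conformal decompositions are used in \cite{TY} to select coordinates when training support vector machines, and in \cite{ENV} to prove proximity theorems. Trading the error for another direction with the same image is similar in spirit to the analysis of the Frank--Wolfe method in \cite{PR}. Finally, when $E$ has full row rank, $1/\sigma$ is the condition measure known as $\chi$. Pe\~na, Vera and Zuluaga \cite{PVZ1,PVZ2} identified it with signed and box-constrained Hoffman constants, and the inequality $\sigma\geq1/\tau$ in Lemma \ref{lem:constants} is an elementary form of this relation.

\section{Conclusion and possible extensions}\label{sec:conclusion}

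The linear convergence of Algorithm \ref{algo} follows from two properties of the problem: the constraints act on each coordinate separately, and the data are separable. The error bound approach is longer, but it covers general polyhedra, which our argument does not. We have not treated the inertial variant or the noisy labels of \cite[Theorems 5.2 and 5.3]{APRV}. It would be interesting to know whether the sign argument also gives a linear rate for the inertial variant.

\appendix
\section{Appendix}\label{sec:appendix}

Paragraph \ref{sec:general} contains Carath\'eodory's reduction. Paragraph \ref{sec:prelim} treats the dual gap and compares the constants, and paragraph \ref{sec:proof} proves the theorem.

\subsection{A general lemma}\label{sec:general}

\begin{lem}[Carath\'eodory]\label{lem:cara}
For every $v\in\R^n$ there is $h\in\R^n$ such that $Eh=Ev$, each $h^i$ is a nonnegative multiple of $v^i$, and $\sigma\nor h\leq\nor{Ev}$.
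\end{lem}

\begin{proof}
Among the vectors with the first two properties, of which $v$ is one, choose $h$ with smallest support. Suppose that $Ek=0$ for some $k\neq0$ supported in the support of $h$. Changing the sign of $k$ if necessary, we have $h^ik^i>0$ for some $i$. Increase $s$ from $0$ until $h-sk$ first acquires a new zero coordinate. This vector has both properties and a smaller support, a contradiction. So the columns of $E$ on the support of $h$ are independent, and $\sigma\nor h\leq\nor{Eh}=\nor{Ev}$.
\end{proof}

\subsection{Preliminary results}\label{sec:prelim}

Put $G(u)=2F(u)+r^2$. The next lemma shows that this is twice the dual gap.

\begin{lem}[Dual gap]\label{lem:gap}
Problem \eqref{eq:dual} has a solution. Every solution $u_*$ satisfies $G(u_*)=0$, $-Z^\top u_*=w_*$ and $-\scal{\one}{u_*}=r^2$. For every $u\leq0$, with $w=-Z^\top u$,
\begin{equation}\label{eq:gap}
\nor{w-w_*}^2\leq G(u),\qquad \nor{E(u-u_*)}^2\leq(1+r^2)\,G(u).
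\end{equation}
\end{lem}

\begin{proof}
Let $u\leq0$, $w=-Z^\top u$ and $m=-\scal{\one}{u}$. Pairing $Zw_*\geq\one$ with $-u$ gives
\begin{equation}\label{eq:novikoff}
0\leq m\leq\scal{w}{w_*}\leq r\nor w .
\end{equation}
In $G(u)=\nor w^2-2m+r^2$, use first $m\leq\scal{w}{w_*}$ and then, instead, $\nor w\geq m/r$. This yields
\begin{equation}\label{eq:two}
G(u)\geq\nor{w-w_*}^2,\qquad r^2G(u)\geq(m-r^2)^2 .
\end{equation}
As $m=\sum_i|u^i|$, the second bound makes $F$ coercive on $\{u\leq0\}$, so a minimizer exists.

Now let $u=u_*$ be any minimizer. Decreasing a coordinate preserves feasibility, so $\one-Zw=\nabla F(u_*)\leq0$, and hence $\nor w\geq r$. Rescaling also preserves feasibility, so $\nor w^2-m=\scal{\nabla F(u_*)}{u_*}=0$. Thus $G(u_*)=r^2-\nor w^2\leq0$, and \eqref{eq:two} forces $G(u_*)=0$, $w=w_*$ and $m=r^2$.

For general $u\leq0$ it follows that $\nor{E(u-u_*)}^2=\nor{w-w_*}^2+(m-r^2)^2$, so \eqref{eq:two} gives \eqref{eq:gap}.
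\end{proof}

The following lemma serves only to express the rate in terms of the constant of \cite{APRV}.

\begin{lem}[Comparison of constants]\label{lem:constants}
We have $\sigma\geq1/\tau$ and $\nu\geq4\mu$.
\end{lem}

\begin{proof}
Let $E_I$ have independent columns, and let $h$ be a unit vector supported in $I$. Choose a set $J$ of rows of $E_I$ forming an invertible matrix, and $v$ supported in $J$ such that $c=h-E^\top v$ vanishes on $I$. Let $a=(c_+,c_-)\geq0$ consist of the positive and negative parts of $c$, so that $A^\top a+E^\top v=h$. The rows of $E$ in $J$ are independent on the coordinates $I$, and the rows of $A$ used by $a$ are, up to sign, distinct coordinate vectors outside $I$. Together they are independent, so $\nor v\leq\tau$. Hence $1=\scal{E^\top v}{h}\leq\tau\nor{Eh}$, which proves $\sigma\geq1/\tau$. Finally $r=\nor{Z^\top u_*}\leq\nor X_{op}\nor{u_*}$, so \eqref{eq:mu} gives $\mu\leq\sigma^2/(8(8r^2+2))\leq\nu/4$.
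\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{prop}\label{prop:step}
If $U_t$ contains a solution $u_*$ of \eqref{eq:dual}, then $(1+\gamma\nu)\,G(u_{t+1})\leq G(u_t)$.
\end{prop}

\begin{proof}
Let $\delta=u_t-u_{t+1}$, and let $p=u_t-\gamma\nabla F(u_t)-u_{t+1}$ be the part removed by the projection. Since $\nabla F(u_{t+1})=\nabla F(u_t)-Q\delta$,
\begin{equation}\label{eq:identity}
\gamma\nabla F(u_{t+1})=(\Id-\gamma Q)\delta-p .
\end{equation}
We have $p^i>0$ only if $u_{t+1}^i=0$, and $p^i<0$ only if $u_{t+1}^i=-1/\lambda_t$. Therefore
\begin{equation}\label{eq:sign}
p^i(u_{t+1}^i-u^i)\geq0\qquad\text{for every $u\in U_t$ and every $i$.}
\end{equation}

Taking $u=u_t$ gives $\scal p\delta\leq0$. Expanding the quadratic $G$ around $u_{t+1}$ and using \eqref{eq:identity}, we get
\begin{equation}\label{eq:descent}
\gamma\big(G(u_t)-G(u_{t+1})\big)=2\nor\delta^2-\gamma\scal{Q\delta}{\delta}-2\scal p\delta\geq\nor\delta^2 .
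\end{equation}

Next let $h$ be given by Lemma \ref{lem:cara} for $v=u_{t+1}-u_*$. Then $\scal ph\geq0$, by \eqref{eq:sign} with $u=u_*$, and $\nor h^2\leq G(u_{t+1})/(4\nu)$, by \eqref{eq:gap}. Convexity of $F$, \eqref{eq:image} and \eqref{eq:identity} give, in this order,
\[
\frac\gamma2\,G(u_{t+1})\leq\gamma\scal{\nabla F(u_{t+1})}{u_{t+1}-u_*}=\gamma\scal{\nabla F(u_{t+1})}{h}\leq\nor\delta\nor h\leq\frac{\nor\delta}{2}\sqrt{\frac{G(u_{t+1})}{\nu}} .
\]
Hence $\nor\delta^2\geq\gamma^2\nu\,G(u_{t+1})$, and \eqref{eq:descent} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
A dual solution exists by Lemma \ref{lem:gap}, and it lies in $U_t$ for all large $t$. By \eqref{eq:gap} and Proposition \ref{prop:step}, $\nor{w_t-w_*}^2\leq G(u_t)\to0$.

If $\lambda_0\leq\nor{u_*}^{-1}$, then $u_*\in U_t$ for all $t\geq0$, so $G(u_t)\leq(1+\gamma\nu)^{-t}G(u_0)$. Since $G(u_0)=2(F(u_0)-F(u_*))=C^2$, and $\nu\geq4\mu$ by Lemma \ref{lem:constants}, this proves \eqref{eq:rate}.

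For large $t$ we have $\nor{w_t}\geq r/2$. With $e_t=w_t/\nor{w_t}-w_*/r$,
\[
\nor{w_t-w_*}^2=(\nor{w_t}-r)^2+r\nor{w_t}\nor{e_t}^2\geq\tfrac12r^2\nor{e_t}^2 .
\]
The left side of \eqref{eq:angle} equals $\nor{e_t}^2/2$, so \eqref{eq:angle} follows from \eqref{eq:rate}. The function $M$ is Lipschitz with constant $\max_i\nor{x_i}\leq\nor X_F$, so the left side of \eqref{eq:margin} is at most
\[
\nor X_F\nor{e_t}\leq\frac{\sqrt2\,C\nor X_F}{r}(1+\gamma\nu)^{-t/2}.
\]
Because $\nu>\mu$, this is at most the right side of \eqref{eq:margin} for all large $t$.
\end{proof}

\end{document}
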